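# On the Minimizers Selected by Stochastic Gradient Descent with Bandwidth-based Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that stochastic gradient descent (SGD) finds the global minimum of a nonconvex function with each of the step sizes $m/\ln t$ and $M/\ln t$. Must it do so with every step size between them? We show that it need not, and we determine the worst possible loss. Under Gaussian gradient noise and for $m$ above an explicit threshold, every step size in the band has long-run average excess loss at most $(M/m-1)D_\Sigma$, where $D_\Sigma$ is the sum of the depths of the spurious minima. This holds in any dimension, including for step sizes that depend on the past. If the bound is below the gap between the two best local minima, SGD converges to the global one. The bound and both convergence conditions are sharp for deterministic cyclical step sizes. Moreover, every nonconstant cycle shape, in however narrow a band, leads SGD to the worst local minimum of some function on which both boundaries succeed.

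## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth nonconvex function with a global minimizer $x^*$ and minimum value $f^*$. We study SGD with Gaussian gradient noise,
$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\sqrt2\,\xi_t\big),\qquad \xi_t\sim N(0,I),\quad t\ge2. \tag{1}$$
With this normalization the step size $\eta_t$ acts as a temperature. It affects both the speed of the method and the choice of minimizer.

### 1.1 Global Convergence for Various Step Sizes

Hajek (1988) proved that a Metropolis chain cooled at the rate $c/\ln t$ finds the global minimum exactly when $c$ is at least the largest depth $D_{\max}$ of a spurious minimum. The same critical constant governs Langevin diffusions (Holley et al., 1989; Fournier and Tardif, 2020). Gelfand and Mitter (1991) treated recursive algorithms with injected noise. For SGD with a constant step size, Azizian et al. (2024, 2025) described the long-run distribution and the hitting time of the global minimum by large deviations. Ozgul et al. (2026) showed that a decaying step size can be exponentially faster than a constant one.

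The annealing theorems above concern monotone or regularly varying temperatures. Tsitsiklis (1989) allowed the transition probabilities to vary by constant factors, whereas a band changes them by powers of $t$. Hajek and Sasaki (1989) gave instances on which no decreasing schedule is optimal. We know of no earlier bound on the loss that holds uniformly over a band of temperatures.

### 1.2 Motivation

Wang and Yuan (2021) introduced step sizes that are only required to lie between two boundary curves. For strongly convex problems, they showed that boundaries of the same order, including the order $1/\ln t$, pass their error bounds on to the whole band. They closed by asking whether intermediate increases of the step size help to avoid bad local minimizers. The nonconvex analysis of Wang and Johansson (2021) bounds the gradient norm, and so does not distinguish between minimizers.

We ask whether *global* convergence passes from the boundaries to the band
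$$\frac m{\ln t}\le\eta_t\le\frac M{\ln t},\qquad 0<m\le M. \tag{BD}$$
Physics gives reason for doubt. A temperature that depends on position can change which well is preferred (Landauer, 1975). An oscillating temperature can drive a current along an asymmetric sawtooth (Reimann et al., 1996). Our examples use these two mechanisms, and our upper bound shows that no other mechanism does more damage in the worst case.

### 1.3 Main Contributions

Let $\Delta$ be the gap between the two lowest local minima. Our results involve two conditions:
$$m>D_{\max}+\Big(1-\frac mM\Big)(D_\Sigma-D_{\max}), \tag{C1}$$
$$\Big(\frac Mm-1\Big)D_\Sigma<\Delta. \tag{C2}$$

First, under (C1), we bound the long-run excess loss by $(M/m-1)D_\Sigma$.

Second, we prove global convergence throughout the band under (C1) and (C2). When $M=m$, these reduce to the classical condition $m>D_{\max}$ and uniqueness of the global minimizer.

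Third, we find the exact critical bandwidth of every function with two local minimizers.

Finally, we show that deterministic cyclical step sizes already attain the general bounds. Table 1 summarizes the results.

| Step size in (BD) | Condition | Conclusion | Result |
|---|---|---|---|
| any | (C1) | average excess at most $(M/m-1)D_\Sigma$ | Theorem 1 |
| any | (C1), (C2) | $x_t\to x^*$ | Theorem 2 |
| a feedback rule | two minimizers, (C1), (C2) reversed | $x_t\to$ the spurious minimizer | Theorem 3 |
| cyclical | sawtooth objectives | the bound, (C1) and (C2) are sharp | Theorem 4, Corollary 1 |

*Table 1: Summary of results. Convergence is in probability.*

**Organization.** Section 2 gives the definitions and lemmas. Section 3 treats arbitrary step sizes in the band, Section 4 treats cyclical ones, and Section 5 concludes.

**Notation.** We write $\mathcal C$ for the set of critical points of $f$, and $B(x,r)$ for a closed Euclidean ball. The letters $C$ and $\kappa$ denote positive constants that do not depend on the horizon $T$ and may change between lines. Every $o(1)$ refers to $T\to\infty$ and is uniform over histories.

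## 2 Preliminaries

The following assumptions hold throughout. The lemmas of this section are proved in Appendix A.

**Assumption 1 (landscape).** The function $f$ is coercive and has an $L$-Lipschitz gradient. The set $\mathcal C$ is finite and contains at least two local minimizers. For some $\mu>0$, we have $\|\nabla f\|^2\ge\mu(f-f^*)$ outside a compact set.

**Assumption 2 (noise and step size).** The point $x_2$ is fixed. For some filtration $(\mathcal F_t)$, the step size $\eta_t$ is $\mathcal F_t$-measurable and satisfies (BD). The vector $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

**Depths.** For $i,j\in\mathcal C$, let $H(i,j)$ be the infimum, over continuous paths from $i$ to $j$, of the maximum of $f$ on the path. Put $\Lambda_{ij}=H(i,j)-f(i)$. List the local minimizers as $b_0=x^*,b_1,\dots,b_n$ in nondecreasing order of value, and define
$$D_k=\min_{k'<k}H(b_k,b_{k'})-f(b_k),\quad D_{\max}=\max_{k\ge1}D_k,\quad D_\Sigma=\sum_{k\ge1}D_k,\quad \Delta=f(b_1)-f^*.$$
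In topological data analysis, $D_\Sigma$ is a total persistence in dimension zero (Cohen-Steiner et al., 2010).

Every trajectory of $\dot x=-\nabla f(x)$ converges to a critical point. Let $\mathcal B_j$ be the set of points that converge to $j$. Two distinct critical points $i,j$ are *neighbors* if $i\in\overline{\mathcal B_j}$ or $j\in\overline{\mathcal B_i}$.

A *forest* with root set $S\subseteq\mathcal C$ is a map $\pi:\mathcal C\setminus S\to\mathcal C$ whose iterates take every point into $S$. It is a *tree* if $|S|=1$. Its *cost* is $\sum_i\Lambda_{i\pi(i)}$.

**Lemma 1.**

(a) Every tree with root $j$ costs at least $D_\Sigma+f(j)-f^*$. Every forest with roots $x^*$ and $j\ne x^*$ costs at least $D_\Sigma-D_{\max}$.

(b) Neighbors satisfy $f(i)\ne f(j)$ and $H(i,j)=\max\{f(i),f(j)\}$. Every $z\in\mathcal C$ is the root of a tree of cost $D_\Sigma+f(z)-f^*$ in which $i$ and $\pi(i)$ are always neighbors.

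**Horizon.** Given $T$, put
$$\epsilon=1/\ln T,\qquad T_0=\lceil T/\ln T\rceil,\qquad \nu=\lceil\epsilon^{-3/2}\rceil,\qquad c_t=\eta_t/\epsilon.$$
We may change the step sizes after time $T$ without affecting $x_2,\dots,x_T$. For a general rule we set $\eta_t=m\epsilon$ for $t>T$. In the explicit rules of Theorems 3 and 4, we replace $\ln t$ by $\ln T$ for $t>T$. Thus $m\le c_t\le M+o(1)$ for all $t\ge T_0$.

**Lemma 2.** Fix $R,\rho>0$, and let $\tau\ge T_0$ be a stopping time. Put $\theta_t=\sum_{s=\tau}^{t-1}\eta_s$, let $\sigma$ be the first $t$ with $\theta_t\ge R$, and set $c(\theta)=c_t$ on $[\theta_t,\theta_{t+1})$.

Let $\phi$ be an $\mathcal F_\tau$-measurable Lipschitz path from $x_\tau$, with $\|\phi\|$ and $\|\dot\phi\|$ bounded independently of $T$. Put $w=\dot\phi+\nabla f(\phi)$. If $\int_0^{\theta_\sigma}\|w\|^2/(4c)\,d\theta\le I$ almost surely for a constant $I$, then
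$$\mathbb P\Big(\max_{\tau\le t\le\sigma}\|x_t-\phi(\theta_t)\|\le\rho\ \Big|\ \mathcal F_\tau\Big)\ge T^{-I-o(1)}.$$
If $w=0$, this probability is $1-o(1)$.

**Rounds.** Fix $R>0$, and fix $r\in(0,1)$ so that the balls $B_i=B(i,r)$, $i\in\mathcal C$, are disjoint. The first round starts when $x_t$ first lies in one of these balls. If a round starts at $\tau$, the next one starts at the first $t$ such that $\sum_{s=\tau}^{t-1}\eta_s\ge R$ and $x_t\in\bigcup_iB_i$.

A round that starts in $B_i$ has *label* $i$. It is *regular* if it has at most $\nu$ steps and $\|\xi_t\|\le\epsilon^{-3/4}$ at each of them. Let $E_T$ be the event that some round starts in $[T_0,T_0+\nu]$ and that all rounds starting in $[T_0,T]$ are regular.

Estimates for a round always refer to a round starting at or after $T_0$, and are conditional on the history at its start.

**Lemma 3.** Let $\gamma>0$. Take $r$ small enough, then $R$ large enough, then $T$ large enough. For a round with label $i$, the following hold.

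(a) The round is irregular with probability at most $e^{-\kappa\nu}$. Moreover, $\mathbb P(E_T)\to1$.

(b) For fixed $h>0$, some iterate of the round has $f\ge f(i)+h$ with probability at most $T^{-h/M+\gamma}$.

(c) The next label is $j\ne i$ with probability at most $T^{-\Lambda_{ij}/M+\gamma}$. If $j$ is a neighbor of $i$, this probability is at least $T^{-\Lambda_{ij}/m-\gamma}$.

In (c), one may replace $m,M$ by constants $m',M'\in[m,M]$ such that $m'\le c_t\le M'+o(1)$ during that round.

The labels do not form a Markov chain, because the step size may use the entire past. We therefore work with expected numbers of transitions, in the spirit of the balance equations of Connors and Kumar (1989).

Fix a tree $\pi$ with root $z$. Suppose that, for constants $V_{ij}$ and $\bar V_i$ and all large $T$, every round with label $i$ satisfies
$$\mathbb P(\text{next label }j)\le T^{-V_{ij}}\quad(j\ne i),\qquad \mathbb P(\text{next label }\pi(i))\ge T^{-\bar V_i}\quad(i\ne z). \tag{H}$$
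Put $W=\sum_{i\ne z}\bar V_i$. Let $\mathcal W(S)$ be the minimum of $\sum_iV_{i\pi'(i)}$ over forests $\pi'$ with root set $S$.

Take a round together with all subsequent rounds before the next one with label $z$. We call this stretch an *excursion* if its first label is $z$. Let $N_i$ be the expected number of rounds of the stretch with label $i$. Let $N_{ij}$ be the expected number of these that are followed by label $j$.

**Lemma 4.** Assume (H) and let $j\ne z$. If the first label is not $z$, then $N_j\le CT^{W-\mathcal W(\{z,j\})}$. For an excursion, $N_j\le CT^{W-\mathcal W(\{j\})}$.

**Lemma 5.** Assume (H), and assume that $W-\mathcal W(\{z,j\})<1$ for all $j\ne z$. Let $G\subseteq\mathcal C$ contain $z$. Suppose that every excursion has $N_j\le T^{-\kappa}$ for all $j\notin G$.

(a) The expected number of rounds that start in $[T_0,T]$ with a label outside $G$ is $O(T^{1-\kappa'})$ for some $\kappa'>0$.

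(b) If $G=\{z\}$, $z$ is a local minimizer, and $r$ is small enough in terms of $f,m,M$, then $x_T\to z$ in probability.

## 3 Convergence Analysis for Arbitrary Step Sizes in the Band

We begin with the largest loss that the band can cause. The proofs for this section are in Appendix B.

**Theorem 1.** Assume (C1). For every $\delta>0$,
$$\frac1T\sum_{t=2}^T\mathbb P\Big(f(x_t)-f^*>\Big(\frac Mm-1\Big)D_\Sigma+\delta\Big)\longrightarrow0.$$
Consequently,
$$\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\mathbb E[f(x_t)-f^*]\le\Big(\frac Mm-1\Big)D_\Sigma .$$

The bound involves neither the dimension nor $L$. Classical annealing depends only on the deepest spurious well, whereas here every well contributes. For a narrow enough band, the time average can be removed.

**Theorem 2.** Under (C1) and (C2), every step size satisfying Assumption 2 gives $x_t\to x^*$ in probability.

In particular, if the global minimizer is unique, every schedule $c/\ln t$ with $c>D_{\max}$ lies in the interior of a band in which all step sizes succeed. With two local minimizers, the permitted width is exact for each individual function.

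**Theorem 3.** Suppose that $f$ has exactly two local minimizers, $x^*$ and $b$. Assume that $\Delta>0$ and that the depth $D$ of $b$ satisfies $D<m$.

1. If $M/m<1+\Delta/D$, every step size satisfying Assumption 2 gives $x_t\to x^*$ in probability.
2. If $M/m>1+\Delta/D$, some such step size gives $x_t\to b$ in probability.

**Remark 1.** The threshold can be written as $\Delta/(D+\Delta)=1-m/M$. The left side is the height gained divided by the height climbed. The right side is the Carnot efficiency between the temperatures $m$ and $M$.

**Remark 2 (other covariances).** Replace $\xi_t$ in (1) by $\Gamma_t\xi_t$, where $\Gamma_t$ is an $\mathcal F_t$-measurable matrix with singular values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. Theorems 1 and 2 then hold with $m\sigma_-^2$ and $M\sigma_+^2$ in place of $m$ and $M$. Apart from constants, the proofs change in two places. The quadratic term in (4) gains a factor $\sigma_+^2$, and the shift $w_t$ in the proof of Lemma 2 becomes $\Gamma_t^{-1}w_t$.

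## 4 Convergence Analysis for Cyclical Step Sizes

The rule behind Theorem 3 observes the iterates. We now show that, in the worst case over objectives, a schedule fixed in advance does equal damage. The proofs are in Appendix C.

A *profile* is a nonconstant, 1-periodic, right-continuous and piecewise continuous function $a:\mathbb R\to[m,M]$. It defines the step size
$$\eta_t=\frac{a(t/\ln t)}{\ln t}, \tag{2}$$
whose cycles last about $\ln t$ iterations. Put
$$\hat a=\sup a,\qquad \bar a=\frac{\int_0^1a^2}{\int_0^1a}<\hat a .$$
A steep slope can be climbed within the hottest part of one cycle, so its effective temperature is $\hat a/\ln t$. A gentle slope takes many cycles, and its effective temperature is $\bar a/\ln t$.

Fix positive heights $u_1,v_1,\dots,u_n,v_n$ and a small $\ell>0$. Put $e_0=0$, $y_k=e_{k-1}+\ell$ and $e_k=y_k+1/\ell$. With $\psi(x)=3x^2-2x^3$, define
$$f_\ell(x)=\begin{cases}x^2,&x\le0,\\ f_\ell(e_{k-1})+u_k\,\psi\big((x-e_{k-1})/\ell\big),&e_{k-1}\le x\le y_k\quad\text{(steep)},\\ f_\ell(y_k)-v_k\,\psi\big(\ell(x-y_k)\big),&y_k\le x\le e_k\quad\text{(gentle)},\\ f_\ell(e_n)+(x-e_n)^2,&x\ge e_n.\end{cases}$$
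This function satisfies Assumption 1, with local minimizers $e_k$ and local maximizers $y_k$. Define effective heights by
$$U(e_0)=0,\qquad U(y_k)=U(e_{k-1})+u_k/\hat a,\qquad U(e_k)=U(y_k)-v_k/\bar a .$$

**Theorem 4.** Run SGD on $f_\ell$ with the step size (2). Suppose that $U(e_k)>U(e_n)$ for $1\le k<n$. The following hold for all sufficiently small $\ell$.

1. If $U(e_0)>U(e_n)$, and $U(y_{k'})-U(e_k)<1$ for $0\le k<k'\le n$, then $x_t\to e_n$ in probability.
2. If $U(y_1)-U(e_n)>1$, then $x_t$ does not converge to $e_0$ in probability.

**Corollary 1.** Let $m<M$.

(a) *Theorem 1 and (C2) are sharp.* Let $n\ge1$ and $0<\lambda<M/m-1$. There are a profile and a function with $n$ spurious minimizers such that (C1) holds, $\Delta=\lambda D_\Sigma$, and $f(x_t)-f^*\to\lambda D_\Sigma$ in probability.

(b) *(C1) is sharp.* Prescribe any values $0<D_{\max}\le D_\Sigma$ for which (C1) is strictly reversed. There are a profile and a function with these values such that (C2) holds, but $x_t$ does not converge to $x^*$ in probability.

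(c) *Every cycle shape can fail.* Take any profile and any $A>0$. There is a function on which every step size $c/\ln t$ with $c\in[m,M]$ gives $x_t\to x^*$, whereas (2) gives convergence to the worst local minimizer. The value of that minimizer exceeds $f^*+A$.

Adding quadratic coordinates transfers these examples to any dimension. Part (c) also shows that $D_\Sigma$ cannot be replaced by $D_{\max}$ throughout Theorem 1, since its examples have a fixed $D_{\max}<m$.

### 4.1 Discussion of Popular Cycle Shapes

For a given profile, the construction in Corollary 1(a) works for every $0<\lambda<\hat a/\bar a-1$. Table 2 evaluates this quantity for common shapes, run with the cycle length in (2).

| Shape of one cycle | $\bar a$ | $\hat a/\bar a-1$ at $M=3m$ |
|---|---|---|
| cosine (Loshchilov and Hutter, 2017) | $\frac{M+m}2+\frac{(M-m)^2}{4(M+m)}$ | $1/3$ |
| triangular (Smith, 2017) | $\frac{2(M^2+Mm+m^2)}{3(M+m)}$ | $5/13$ |
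| up-down, with $1/a$ linear (Wang and Yuan, 2021) | $\frac{M-m}{\ln(M/m)}$ | $\frac32\ln3-1\approx0.65$ |
| short spikes from $m$ to $M$ | tends to $m$ | tends to $2$ |

*Table 2: Excess loss, in units of $D_\Sigma$, that each shape can approach.*

The same mechanism can also help. In the example for Corollary 1(c), increase $v_n$ until $e_n$ is the unique global minimizer. Theorem 4 still gives $x_t\to e_n$, although $D_{\max}/M$ is now arbitrarily large.

## 5 Conclusion

Global convergence does not pass from the boundaries of a band to its interior. Under (C1), the sharp bound on the long-run loss is $(M/m-1)D_\Sigma$. When this is below the gap $\Delta$, the whole band converges to the global minimizer.

Our results are asymptotic, and they assume Gaussian noise and finitely many critical points. They leave open the cases of equality in (C1) and (C2). For a given function with many wells, the exact critical bandwidth remains to be determined.

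## Appendix A.

**Proof of Lemma 1.** Let $i\ne j$ and $i\in\overline{\mathcal B_j}$. There are flow lines that start arbitrarily close to $i$ and converge to $j$. Each loses at least a fixed amount of $f$ while crossing a small annulus around $i$. Hence $H(i,j)=f(i)>f(j)$, which is the first claim of (b).

For $h\ge f^*$, the relation $H(i,j)\le h$ partitions $\{i\in\mathcal C:f(i)\le h\}$ into *$h$-classes*. If $i$ is not a local minimizer, points of smaller value accumulate at $i$ within some basin, so $i$ has a lower neighbor. The lowest elements of each class are therefore local minimizers. Counting each class by its first minimizer, we find that the number of classes is
$$1+\#\{k\ge1:f(b_k)\le h<f(b_k)+D_k\}.$$

(a) For any forest $\pi$,
$$\sum_i\Lambda_{i\pi(i)}=\int_{f^*}^\infty\#\{i:f(i)\le h<H(i,\pi(i))\}\,dh. \tag{3}$$
The integrand counts the edges $i\to\pi(i)$ that leave an $h$-class. Every class without a root has at least one such edge.

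For the single root $j$, the number of rootless classes integrates to $D_\Sigma+f(j)-f^*$. For the roots $x^*$ and $j$, it integrates to $D_\Sigma-\Lambda_{jx^*}$.

It remains to show that $\Lambda_{jx^*}\le D_{\max}$. Induction on $k$ gives $H(b_k,x^*)\le f(b_k)+D_{\max}$. The bound extends to every $j$, because the $f(j)$-class of $j$ contains a minimizer.

(b) We first show that each $h$-class is connected through neighbors within the class. Choose $h'>h$ with no critical value in $(h,h']$. Join two elements of the class by a path $\phi$ in $\{f<h'\}$, and let $j(\theta)$ be the limit of the flow from $\phi(\theta)$. Then $j(\theta)$ belongs to the class.

There are finitely many basins, so $\phi(\theta)\in\overline{\mathcal B_{j(\theta')}}$ for all $\theta'$ near $\theta$. This closed set is invariant under the flow, and hence contains $j(\theta)$. Thus $j(\theta)$ and $j(\theta')$ are equal or neighbors. Connectedness of the parameter interval proves the claim.

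Now scan the pairs of neighbors in increasing order of $\max\{f(i),f(j)\}$, and keep each pair that creates no cycle. The result is a spanning tree in which every $h$-class spans a subtree. Orient it toward $z$. Exactly one edge leaves each class that does not contain $z$, and none leaves the class of $z$. By (3), the cost is $D_\Sigma+f(z)-f^*$. ∎

**Proof of Lemma 2.** Work conditionally on $\mathcal F_\tau$. The vector $w_t=\eta_t^{-1}\int_{\theta_t}^{\theta_{t+1}}w\,d\theta$ is bounded and $\mathcal F_t$-measurable. Let $\mathbb Q$ have density
$$\exp\Big(-\sum_{\tau\le t<\sigma}\big(\langle w_t,\xi_t\rangle/\sqrt2+\|w_t\|^2/4\big)\Big).$$
Under $\mathbb Q$, the vectors $\tilde\xi_t=\xi_t+w_t/\sqrt2$, $t<\sigma$, are conditionally standard normal. Jensen's inequality gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_{\tau\le t<\sigma}\|w_t\|^2/4\le I/\epsilon .$$

The error $\zeta_t=x_t-\phi(\theta_t)$ satisfies $\zeta_\tau=0$ and
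$$\zeta_{t+1}=\zeta_t-\eta_t\big(\nabla f(x_t)-\nabla f(\phi(\theta_t))\big)-\sqrt2\,\eta_t\tilde\xi_t+O(\eta_t^2).$$
Since $\sum_{\tau\le t<\sigma}\eta_t^2=O(\epsilon)$, the inequalities of Doob and Gronwall show that the event $E$ in the lemma has $\mathbb Q(E)=1-o(1)$.

The entropy inequality $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$ gives the first claim. If $w=0$, then $\mathbb Q=\mathbb P$, which gives the second. ∎

**Proof of Lemma 3.** Let $\Psi$ have a $K$-Lipschitz gradient and satisfy $\|\nabla\Psi\|\le K\|\nabla f\|$. With gradients evaluated at $x_t$,
$$\frac{\Psi(x_{t+1})-\Psi(x_t)}\epsilon\le-c_t\langle\nabla\Psi,\nabla f+\sqrt2\xi_t\rangle+Kc_t^2\epsilon\big(\|\nabla f\|^2+2\|\xi_t\|^2\big).$$
For $\lambda<1/2$, we have $\ln\mathbb Ee^{\langle p,\xi\rangle+\lambda\|\xi\|^2}=\frac{\|p\|^2}{2(1-2\lambda)}-\frac d2\ln(1-2\lambda)$. Hence
$$\ln\mathbb E\big[e^{(\Psi(x_{t+1})-\Psi(x_t))/\epsilon}\,\big|\,\mathcal F_t\big]\le-c_t\langle\nabla\Psi,\nabla f\rangle+c_t^2\|\nabla\Psi\|^2+C\epsilon(1+\|\nabla f\|^2). \tag{4}$$
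Take $\Psi=f/M_1$ with a fixed $M_1>M$. For large $T$ and any stopping time $\tau\ge T_0$, it follows that
$$Z_t=\exp\Big(\frac{f(x_t)-f(x_\tau)}{M_1\epsilon}+\sum_{s=\tau}^{t-1}\big(\kappa\|\nabla f(x_s)\|^2-C\epsilon\big)\Big)$$
is a supermartingale with $Z_\tau=1$.

(a) Suppose that $f(x_\tau)-f^*\le\epsilon^{-1/4}$. If no round starts in $(\tau,\tau+\nu]$, all but $O(1/\epsilon)$ of these iterates lie outside the balls. There $\|\nabla f\|$ is bounded away from zero, so $Z_{\tau+\nu}\ge e^{\kappa\nu}$. By Markov's inequality, this has probability at most $e^{-\kappa\nu}$. A Gaussian tail bound for $\xi_t$ completes the estimate for irregular rounds. Note that $e^{-\kappa\nu}$ decays faster than any power of $T$.

To apply this at $\tau=T_0$, put $F_t=f(x_t)-f^*$. Assumption 1 gives $\mu F_t-C\le\|\nabla f(x_t)\|^2\le2LF_t$. By smoothness, $F_{t+1}\le F_t+X_t$, where for large $t$
$$\mathbb E[X_t|\mathcal F_t]\le-\tfrac12\mu\eta_tF_t+C\eta_t,\qquad \mathbb E[X_t^2|\mathcal F_t]\le C\eta_t^2(1+F_t^2).$$
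Thus $\mathbb EF_{t+1}^2\le\big(1-\frac{\mu m}{2\ln t}\big)\mathbb EF_t^2+\frac C{\ln t}$ for large $t$, and
$$\sup_t\mathbb EF_t^2<\infty. \tag{5}$$
So $F_{T_0}\le\epsilon^{-1/4}$ with probability tending to one. A union bound over starting times now gives $\mathbb P(E_T)\to1$.

(b) Stop $Z$ at the end of the round or after $\nu$ steps, whichever comes first, and apply the maximal inequality. Since $\epsilon\nu=o(\ln T)$ and $f(x_\tau)\le f(i)+O(r)$, the probability is at most $T^{-h/M_1+O(r)+o(1)}+e^{-\kappa\nu}$. Take $M_1$ close to $M$ and $r$ small. This bound includes the endpoint of the round.

(c) Consider a regular round that ends in $B_j$. Either some iterate has $f\ge H(i,j)$, or all iterates lie in a fixed compact set and all moves have length $O(\epsilon^{1/4})$. In the second case, the polygon from $i$ through the iterates to $j$ contains a point with $f\ge H(i,j)$. That point is within distance $r$ of an iterate. In both cases some iterate has $f\ge H(i,j)-O(r)$, and the argument for (b) gives the upper bound.

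If $i$ and $j$ are neighbors, a flow segment joins $B_i$ and $B_j$ in one direction or the other. Let $\phi$ move at unit speed from $x_\tau$ to the end of this segment in $B_i$. It then follows the segment, moves at unit speed to $j$, and rests there.

The straight parts contribute $O(r)$ to $\frac14\int\|w\|^2$. The segment contributes zero when it is traversed downhill. When it is traversed uphill, $w=2\nabla f$, and it contributes $\int\|\nabla f\|^2=f(j)-f(i)+O(r)$. Take $R$ larger than the duration of these motions and apply Lemma 2 with $\rho=r$.

Both bounds in (c) use only the step sizes within the round, which proves the last statement. ∎

**Proof of Lemma 4.** We use the following forest formula (Freidlin and Wentzell, 2012, Chapter 6; Pitman and Tang, 2018). For transition probabilities $p_{ij}$, let $\omega(S)$ be the sum of $\prod_ip_{i\pi'(i)}$ over forests $\pi'$ with root set $S$. Let $Q=(p_{ij})_{i,j\ne z}$. If $\omega(\{z\})>0$, then
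$$\big((I-Q)^{-1}\big)_{ij}=\omega_{ij}/\omega(\{z\}),$$
where $\omega_{ij}$ is the part of $\omega(\{z,j\})$ coming from forests in which $i$ equals or leads to $j$.

By (H), label $z$ is reached within $|\mathcal C|$ rounds with probability bounded below for fixed $T$. So all $N_i$ are finite. Gaussian moves have full support, so $N_i>0$ for $i\ne z$.

Put $p_{ij}=N_{ij}/N_i$. This is an average of conditional transition probabilities, so it obeys the bounds in (H). In particular,
$$\omega(\{z\})\ge T^{-W},\qquad \omega(S)\le CT^{-\mathcal W(S)}.$$

Counting arrivals gives $N_j=g_j+\sum_{i\ne z}N_ip_{ij}$ for $j\ne z$. If the first label is $i_0\ne z$, then $g$ is the indicator of $i_0$, and
$$N_j=\omega_{i_0j}/\omega(\{z\})\le\omega(\{z,j\})/\omega(\{z\}).$$
For an excursion, $g_j=p_{zj}$. Deleting the outgoing edge of $z$ from a tree with root $j$ shows that $\sum_{i\ne z}p_{zi}\omega_{ij}=\omega(\{j\})$. Hence $N_j=\omega(\{j\})/\omega(\{z\})$. ∎

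**Proof of Lemma 5.** (a) By Lemma 4, the expected number of rounds after $T_0$ that precede the first label $z$ is $O(T^{1-\kappa'})$. At most $T$ excursions start by time $T$, and each contributes $O(T^{-\kappa})$.

(b) On $E_T$, at least $T/(2\nu)$ rounds start in $[T_0,T]$. By Markov's inequality, one of them has label $z$ with probability tending to one.

Suppose that this happens, but that the round in progress at time $T$ has another label. Let $t\le T$ be the last starting time of a round with label $z$. On $E_T$, the excursion from $t$ contains at least $(T-t+1)/(2\nu)$ rounds with other labels. Markov's inequality and a union bound over $t$ bound the probability of this by
$$\sum_{t\le T}\frac{2\nu|\mathcal C|T^{-\kappa}}{T-t+1}=O(\nu T^{-\kappa}\ln T)\longrightarrow0 .$$
So the round in progress has label $z$ with probability tending to one.

Choose $\rho$ such that $z$ is the only critical point and the strict minimizer of $f$ in $B(z,2\rho)$. Choose $h>0$ with $f(x)>f(z)+h$ for $\rho\le\|x-z\|\le2\rho$. The set $\mathcal K=B(z,\rho)\cap\{f\le f(z)+h\}$ is compact and forward invariant, and the flow converges to $z$ uniformly on it.

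Take $r$ so small that $B_z\subset\mathcal K$ and that Lemma 3(b) holds with $\gamma=h/(2M)$. A regular round with label $z$ can leave $\mathcal K$ only by exceeding $f(z)+h$. A union bound over the last $\nu$ starting times gives $\mathbb P(x_T\in\mathcal K)\to1$.

This conclusion concerns the original process, so it also holds at time $T-\lceil A/\epsilon\rceil$ for fixed $A$. From that time, Lemma 2 with $w=0$ shows that the iterates track the flow up to time $T$, for a flow time of at least $mA$. Letting $A\to\infty$ proves that $x_T\to z$ in probability. ∎

## Appendix B.

**Proof of Theorem 1.** Take $z=x^*$ and the tree $\pi$ of Lemma 1(b). By Lemma 3, (H) holds with $V_{ij}=\Lambda_{ij}/M-\gamma$ and $\bar V_i=\Lambda_{i\pi(i)}/m+\gamma$. Lemma 1 gives
$$W-\mathcal W(\{z,j\})\le\frac{D_\Sigma}m-\frac{D_\Sigma-D_{\max}}M+2|\mathcal C|\gamma,$$
$$W-\mathcal W(\{j\})\le\frac{(M/m-1)D_\Sigma-(f(j)-f^*)}M+2|\mathcal C|\gamma .$$
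For small $\gamma$, the first bound is below $1$ by (C1). The second is negative outside
$$G=\{j:f(j)-f^*\le(M/m-1)D_\Sigma\}.$$
Thus Lemmas 4 and 5(a) apply.

Take also $\gamma<\delta/M$. By Lemma 3(b), a round with label in $G$ exceeds the level in the theorem with probability at most $T^{-\kappa}$. The expected number of times $t\le T$ above that level is therefore at most
$$T_0+\nu+O(\nu T^{1-\kappa})+T\,\mathbb P(E_T^c)=o(T).$$
The bound in expectation follows from (5) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.** Keep the preceding notation. By (C2) and Lemma 4, an excursion has $N_j\le T^{-\kappa}$ whenever $f(j)\ge f^*+\Delta$. To apply Lemma 5(b), we must also treat the critical points with $f^*<f(j)<f^*+\Delta$.

For such a point there is only one $f(j)$-class, and no edge of $\pi$ leaves it. By Lemma 1(b), $f(\pi(j))<f(j)$.

Put $S=\{i:f(i)\ge f(j)\}$. An excursion, with its return to $z$, enters $S$ as often as it leaves $S$. Lemma 3(c) therefore gives
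$$T^{-\gamma}N_j\le N_{j\pi(j)}\le\sum_{i\notin S,\ k\in S}N_{ik}\le|\mathcal C|\sum_{i\notin S}N_i\,T^{-(f(j)-f(i))/M+\gamma}.$$
Take $2M\gamma$ smaller than every positive difference of critical values. Starting from $N_z=1$, induction on $f(j)$ gives $N_j\le T^{-\kappa}$. ∎

**Proof of Theorem 3.** Part 1 follows from Theorem 2.

For part 2, let $\mathcal A=\{i\in\mathcal C:H(i,b)<f(b)+D\}$, which does not contain $x^*$. Use $\eta_t=m/\ln t$ during rounds with label in $\mathcal A$, and $\eta_t=M/\ln t$ at all other times. This rule satisfies Assumption 2.

Take $z=b$ and the tree $\pi$ of Lemma 1(b). Put $m_i=m$ for $i\in\mathcal A$, and $m_i=M$ otherwise. By Lemma 3, (H) holds with $V_{ij}=\Lambda_{ij}/m_i-\gamma$ and $\bar V_i=\Lambda_{i\pi(i)}/m_i+\gamma$.

If $\Lambda_{i\pi(i)}>0$, then this edge leaves the $f(i)$-class of $i$. That class does not contain $b$, so it contains $x^*$, and $f(i)<H(x^*,b)$. It follows that $i\notin\mathcal A$. Hence
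$$W=(D+\Delta)/M+O(\gamma).$$

If $j\notin\mathcal A$, then for $f(b)\le h<f(b)+D$ the $h$-class of $b$ lies in $\mathcal A$ and does not contain $j$. Restricting (3) to edges that start in $\mathcal A$ gives $\mathcal W(\{j\})\ge D/m-O(\gamma)$.

If $j\in\mathcal A\setminus\{b\}$, then $f(j)>f(b)$, because $b$ is the only minimizer in their common $H(j,b)$-class. Lemma 1(a) gives $\mathcal W(\{j\})\ge(D+f(j)-f^*)/M-O(\gamma)$.

By hypothesis, $(D+\Delta)/M<D/m<1$. For small $\gamma$, we thus have $W<\mathcal W(\{j\})$ for every $j\ne b$. Since $\mathcal W(\{b,j\})\ge-O(\gamma)$, we also have $W-\mathcal W(\{b,j\})<1$. Lemmas 4 and 5(b) finish the proof. ∎

## Appendix C.

**Proof of Theorem 4.** Write $f=f_\ell$ and fix a small $\gamma>0$. Choose $\alpha>\hat a$ and $\beta>\beta_0>\bar a$. Define $\Phi$ by $\Phi(0)=0$, with $\Phi'=f'/\beta$ on the gentle slopes and $\Phi'=f'/\alpha$ elsewhere. Take $\alpha$ and $\beta$ so close to $\hat a$ and $\bar a$ that each $u_k/\alpha$ and $v_k/\beta$ is within $\gamma$ of $u_k/\hat a$ and $v_k/\bar a$, respectively. Then $\Phi=U+O(\gamma)$ on $\mathcal C$.

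We next choose $\ell$, then $r$, then $R$, and finally let $T\to\infty$. The constants in $O(\gamma)$ and $O(\ell^2)$ do not depend on $\ell$.

*Step 1: upper bounds on transitions.* For $t\ge T_0$, the argument of $a$ advances by $(1+o(1))\epsilon$ per step. Over any $\lceil1/\epsilon\rceil$ consecutive steps, Riemann summation gives
$$\epsilon\sum_s(c_s^2-\beta_0c_s)=\int_0^1(a^2-\beta_0a)+o(1)<0 .$$
Hence the deterministic numbers $\chi_t=\sup_{t'\ge t}\epsilon\sum_{s=t}^{t'-1}(c_s^2-\beta_0c_s)$ satisfy
$$0\le\chi_t\le2M^2,\qquad \chi_{t+1}-\chi_t\le-\epsilon(c_t^2-\beta_0c_t).$$

Let $q=(\Phi')^2$ on the gentle slopes and $q=0$ elsewhere, and put $\Psi_t=\Phi+\chi_tq$. The derivative $q'$ vanishes at the ends of these slopes, so (4) applies to $\Psi_{t+1}$. We have $0\le\Psi_t-\Phi\le O(\ell^2)$. On the gentle slopes, $\Psi_t'=(1+O(\ell^2))\Phi'$.

If $x_t$ is on a gentle slope, then $\ln\mathbb E[e^{(\Psi_{t+1}(x_{t+1})-\Psi_t(x_t))/\epsilon}|\mathcal F_t]$ is at most
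$$(\Phi')^2\big[-\beta c_t+c_t^2+O(\ell^2)-(c_t^2-\beta_0c_t)\big]+C\epsilon .$$
This is at most $C\epsilon$ for small $\ell$, since $\beta>\beta_0$. Elsewhere, the same quantity is at most
$$-c_t(\alpha-c_t)(f')^2/\alpha^2+C\epsilon(1+(f')^2)\le C\epsilon .$$

Thus $\exp(\Psi_t(x_t)/\epsilon-C\epsilon t)$ has the supermartingale property. The proof of Lemma 3(b) and (c) now yields the upper bounds in (H) with
$$V_{ij}=\Lambda^\Phi_{ij}-\gamma,$$
where $\Lambda^\Phi$ denotes the barriers of $\Phi$.

*Step 2: lower bounds on transitions.* Let $z=e_n$, and let $\pi$ send every other critical point to the next one on its right. For the descents, Lemma 3(c) gives $\bar V_{y_k}=\gamma$.

For the ascent from $e_{k-1}$ to $y_k$, argue as in Lemma 3(c) to obtain a Lipschitz path $\varphi$ in $[0,1]$. It goes from $0$ to $1$ in a finite time $R_1$ and satisfies $\frac14\int(\dot\varphi+u_k\psi'(\varphi))^2\le u_k+\gamma$. The rescaled path $e_{k-1}+\ell\varphi(\theta/\ell^2)$ crosses the steep slope in time $R_1\ell^2$, with the same value of $\frac14\int w^2$.

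Choose an interval $J\subset[0,1]$ of positive length on which $a\ge\hat a-\gamma$. In the notation of Lemma 2, $c(\theta)\ge\hat a-\gamma$ on a subinterval of $[1,1+3M]$ of length at least $m|J|/2$. Since the schedule is deterministic, this subinterval is known at the start of the round.

Take $\ell$ with $R_1\ell^2<m|J|/2$. Let $\phi$ move to $e_{k-1}$, wait there for this subinterval, cross the slope, and rest at $y_k$. Resting at a critical point has $w=0$. For small $r$ and $R>1+3M$, Lemma 2 gives $\bar V_{e_{k-1}}=u_k/\alpha+O(\gamma)$.

*Step 3: counting.* In one dimension, neighbors are consecutive critical points. So $\pi$ is the tree of Lemma 1(b) for $\Phi$, and $W$ equals its cost $\sum_ku_k/\alpha$ up to $O(\gamma)$. Lemma 1, applied to $\Phi$, and Lemma 4 show that every excursion satisfies
$$N_j\le T^{-(\Phi(j)-\Phi(e_n))+O(\gamma)}. \tag{6}$$

Under the hypotheses of part 1 and for small $\gamma$, the point $e_n$ is the unique global minimizer of $\Phi$. Lemma 1 also gives
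$$W-\mathcal W(\{e_n,j\})\le\max_{k<k'}\big(U(y_{k'})-U(e_k)\big)+O(\gamma)<1 .$$
Part 1 now follows from (6) and Lemma 5(b).

*Step 4: trapping.* Assume the hypotheses of part 2. By (6), $N_j\le T^{-\kappa}$ for $j\notin\{e_0,e_n\}$. Every path from another critical point to $e_0$ meets $y_1$. So an excursion contains the label $e_0$ with probability at most
$$\sum_{i\ne e_0}N_iT^{-V_{ie_0}}\le T^{-(U(y_1)-U(e_n))+O(\gamma)}\le T^{-1-\kappa}.$$

Consider a round of the original process with label $e_n$ that starts at a large time $t$. Say that it *fails* unless this label recurs by time $2t$ with no label $e_0$ in between. Use the horizon $T=2t$. Failure requires one of three events:

- the excursion contains the label $e_0$;
- an irregular round starts in $[t,2t]$;
- the excursion has at least $t/\nu-1$ rounds with labels outside $\{e_0,e_n\}$.

By the preceding bounds and Markov's inequality, the conditional probability of failure is $O(\nu t^{-1-\kappa})$. This is summable in $t$. Choose $t_0$ so that the sum over $t\ge t_0$ is below $1/2$.

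Gaussian moves have full support, so with positive probability a round with label $e_n$ starts after $t_0$. Given this, with probability at least $1/2$ no failure occurs from then on. Hence, with positive probability, only finitely many rounds have label $e_0$.

Suppose that $x_t\to e_0$ in probability. By Lemma 2 with $w=0$, the last $\lceil(R+1)/(m\epsilon)\rceil$ iterates before $T$ would lie in $B_{e_0}$ with probability tending to one. A round with label $e_0$ would start among them, which contradicts the previous paragraph. ∎

**Proof of Corollary 1.** A profile equal to $M$ on a short interval and to $m$ elsewhere has $\hat a=M$ and $\bar a$ arbitrarily close to $m$.

(a) Choose a profile with $\hat a/\bar a>1+\lambda$, and choose $0<v<m/n$. Put $u_1=v+\lambda nv$, and let all other heights equal $v$. The minimizers $e_1,\dots,e_n$ all have value $\lambda nv$ and depth $v$. Thus $D_\Sigma=nv<m$, which implies (C1), and $\Delta=\lambda D_\Sigma$.

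The values $U(e_k)$ decrease for $k\ge1$, and $U(e_n)=(1+\lambda)nv/\hat a-nv/\bar a<0$. Every rise of $U$ from left to right is at most $(1+\lambda)nv/\hat a<nv/\bar a<1$. Theorem 4(1) applies.

(b) Put $v_1=D_{\max}$ and $u_k=v_k=(D_\Sigma-D_{\max})/(n-1)$ for $k\ge2$. Take $n$ so large that these heights are at most $D_{\max}$, or take $n=1$ if $D_\Sigma=D_{\max}$. Choose $u_1>v_1$ so large that (C2) holds.

The depths have the prescribed maximum and sum, the values $U(e_k)$ decrease for $k\ge1$, and
$$U(y_1)-U(e_n)=D_\Sigma/\bar a-(D_\Sigma-D_{\max})/\hat a .$$
Since (C1) is strictly reversed, this exceeds $1$ when $\hat a=M$ and $\bar a$ is close to $m$. Theorem 4(2) applies.

(c) Put $u_k=u$ and $v_k=v$, where $v<m$ and $1<u/v<\hat a/\bar a$. Then $D_{\max}=v$ and $\Delta=u-v>0$. Theorem 2, with both boundaries equal to $c/\ln t$, gives convergence to $x^*=e_0$.

For the step size (2), the values $U(e_k)$ decrease, and every rise of $U$ from left to right is at most $u/\hat a<1$. Theorem 4(1) gives $x_t\to e_n$. This is the worst local minimizer, and $f(e_n)-f^*=n(u-v)>A$ for large $n$. ∎
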